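# On the Approximability of Random Multidimensional Assignment Problems by Small-Depth Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal cost of a random Multidimensional Assignment Problem (MAP) with $d$ dimensions of size $n$ is known to be very small. We determine how closely it can be approached, in high dimension, by Boolean circuits of small depth, a standard model of fast parallel algorithms. For independent exponential or uniform costs and $d\ge n$, the best cost attainable with bounded depth and size $T$ is $r^{-(d-1)}$, where $r$ has order $\min\{n,(\ln T)/d\}$. This holds once the depth exceeds an absolute constant and $T$ exceeds a fixed power of the input size $N=n^d$. In particular, bounded-depth circuits of polynomial size miss the optimum by a factor $N^{1-o(1)}$ when $d\ge n\to\infty$. For normal costs, with $n\to\infty$ and $d\ge(\ln n)^3$, no bounded-depth circuit of size $\exp(o(dn/\ln n))$ closes a fixed fraction of the gap between the greedy solution and the optimum. The proofs use no unproved complexity assumption.

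**Keywords:** Multidimensional Assignment, Average-Case Complexity, Circuit Lower Bounds, Greedy Algorithm.

## 1 Introduction

The axial multidimensional assignment problem (MAP) asks for a cheapest way to split $d$ sets of $n$ elements into $n$ tuples, each with one element from every set. Let $n\ge2$, $d\ge3$ and $[n]=\{1,\dots,n\}$. Given a cost $c_\omega$ for each tuple $\omega\in[n]^d$, the problem is

$$
\begin{aligned}
\min\quad&\sum_{\omega\in[n]^d}c_\omega x_\omega\\
\text{s.t.}\quad&\sum_{\omega:\,\omega_j=a}x_\omega=1\qquad\text{for all }j\in[d],\ a\in[n],\\
&x_\omega\in\{0,1\}\qquad\text{for all }\omega\in[n]^d .
\end{aligned}
$$

We write $N=n^d$ and $m=d-1$ throughout. As in the index tree of Pierskalla [2], the tuples with $\omega_1=i$ form *level* $i$. A *partial solution* is a set of tuples, any two of which differ in every coordinate. The feasible solutions are the $(n!)^m$ partial solutions with $n$ tuples. The costs are independent, with a common continuous distribution function $F$.

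### 1.1 Applications and Earlier Work

The MAP is NP-hard [3]. It arises in data association, where $n$ counts targets and $d$ counts observations, so instances with many dimensions are of direct interest.

Grundel, Oliveira and Pardalos [1] studied random instances in both limits, $n\to\infty$ and $d\to\infty$, as a way to understand the difficulty of the problem. By a first moment count on a reduced index tree, they argued that the mean optimum tends to zero for exponential and uniform costs, and to $-\infty$ for normal costs. They suggested that such limits could help to speed up algorithms. More general distributions are treated in [4], and predictions from statistical physics appear in [5]. Frankston, Kahn, Narayanan and Park [6] proved that the mean optimum for exponential or uniform costs is $O(n(e/n)^m)$.

Much less is known about the costs that algorithms attain. For $d=3$, Frieze and Sorkin [7] come within a factor $n^{o(1)}$ of the optimum in polynomial time, and they ask whether this is possible in higher dimensions. Krokhmal [8] gives conditions on $F$ under which the ratio of the greedy cost to the optimum tends to one.

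Lower bounds for small-depth circuits on random inputs were proved by Rossman [9] for cliques, and by Li, Razborov and Rossman [10] for other subgraphs. Lin [11] derives bounds for related problems from subgraph isomorphism. The arguments of [9, 10] work at the threshold where a solution first appears, and they use the fact that planting a solution changes the answer. An approximation algorithm for the MAP has exponentially many acceptable answers, and it can ignore a planted one. Gamarnik, Jagannath and Wein [12] treat some approximation problems by showing that every stable algorithm fails. Our question requires a bound that tracks the size closely, because bounded-depth circuits that are large enough do succeed.

### 1.2 Objectives

Our aim is to find the cost attainable with given resources when $d$ is large.

A *circuit* has as inputs yes-or-no tests, each an arbitrary measurable function of one cost coefficient. It uses NOT gates, and AND and OR gates of unbounded fan-in. For each level it outputs $m\lceil\log_2n\rceil$ bits, which name a tuple of that level (invalid words name a fixed tuple). It may use random bits. It has *size* $T$ if it has at most $T$ gates and wires, and *depth* $D$ if no path contains more than $D$ gates. We always take $T\ge N$ and $D\ge1$, and we put

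$$\Lambda=\ln T+nD\ln(n\ln T).$$

Such circuits simulate parallel random access machines, with depth proportional to the time and size polynomial in the other resources [13]. Constants, including those in $O(\cdot)$, are absolute unless we say otherwise.

**Theorem 1.1** *There are constants $c,C>0$ such that the following hold when the costs are exponential with mean 1 or uniform in $[0,1]$.*

*(a) For any circuit, the probability that it outputs a feasible solution of cost at most*
$$\big(\min\{n,\;C\Lambda/d\}\big)^{-m}$$
*is at most $2^{-m}$.*

*(b) If $d\ge\ln n$ and $T\ge N^C$, then some circuit of size $T$ and depth $C$ outputs, with probability at least $1-2^{-m}$, a feasible solution of cost at most*
$$\big(c\min\{n,\;(\ln T)/d\}\big)^{-m}.$$

The two parts agree, up to the constant in the base, whenever $\Lambda=O(\ln T)$. This is the case for bounded depth if $d\ge n$. It is also the case for depth $o(d/\ln d)$ if $n$ is fixed and $d\to\infty$. In these ranges the best cost at size $N^{O(1)}$ is $\exp(-m(\ln\ln n+O(1)))$, while the optimum is $\exp(-m(\ln n+O(1)))$. The circuit in (b) simply cuts the instance into small diagonal blocks and searches each of them.

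The next result applies to every distribution. Define the *rarity* of a tuple as $-\ln F(c_\omega)$. Rarities are independent exponential variables with mean 1, and cheaper tuples are rarer.

**Theorem 1.2** *For any circuit and any continuous $F$, with probability at least $1-1/T$, either the output is infeasible or the rarities $\xi_1\le\dots\le\xi_n$ of its tuples satisfy*
$$\xi_1+\dots+\xi_k\le m\ln k!+O(\Lambda\ln n)\qquad\text{for all }k\in[n].$$

The main term is attained by the *greedy algorithm*, which visits the levels in order and takes the cheapest tuple still available. With $i$ levels remaining, it chooses among $i^m$ fresh costs. Its choice has rarity at least $m\ln i-\ln(nd)$, except with probability at most $e^{-nd}$. Thus greedy meets the bound for all $k$ at once, up to the error term.

For normal costs this gives a sharp threshold. Put

$$z_g=-\sqrt{2m}\,\sum_{i=1}^n\sqrt{\ln i},\qquad \Gamma=\frac{n\sqrt{2m}}{8(\ln n)^{3/2}}.$$

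**Theorem 1.3** *Let the costs be standard normal, and let $n\to\infty$ and $d/(\ln n)^2\to\infty$. Each of the following holds with probability tending to one.*

*(a) The greedy solution costs $z_g+o(\Gamma)$.*

*(b) The optimum is $z_g-(1+o(1))\Gamma$. A circuit of bounded depth and size $e^{O(dn)}$ finds a solution with such a cost.*

*(c) A circuit with $\Lambda=o(dn/\ln n)$ gives either an infeasible output or one of cost at least $z_g-o(\Gamma)$.*

With suitably rounded costs, greedy is a circuit of polynomial size and depth $O(n)$. It therefore belongs to the class in (c) when $d\ge n(\ln n)^3$.

Section 2 extracts from any successful circuit a system of short lists of partial solutions. Following a solution through binary unions is the idea of [9, 10]; we apply it to the circuit's own output. Section 3 bounds what such lists can achieve and proves Theorem 1.1. Section 4 proves Theorems 1.2 and 1.3, and Section 5 states what remains open.

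## 2 Lists of Partial Solutions Contained in a Circuit

Fix target rarities $\lambda_1,\dots,\lambda_n\ge0$, and write $\lambda(S)=\sum_{i\in S}\lambda_i$ for a set $S$ of levels.

**Definition 2.1** *A merging scheme with slack $s\ge8n\ln n$ consists of a family $\mathcal P$ of nonempty partial solutions and a nonempty family $\mathcal A\subseteq\mathcal P$ of feasible solutions, such that:*

*(a) every member of $\mathcal P$ with at least two tuples is the union of two proper subsets that belong to $\mathcal P$;*

*(b) for every $S\subseteq[n]$, at most $e^{\lambda(S)+s}$ members of $\mathcal P$ occupy exactly the levels $S$;*

*(c) a partial solution occupying the levels $S$ is contained in at most a fraction $e^{-\lambda(S)+s}$ of the members of $\mathcal A$.*

The two subsets in (a) may overlap. Condition (b) says that the members on $S$ which meet the targets form a list of expected length at most $e^s$.

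We need the following form of Håstad's switching lemma, due to Rossman [14]. It also follows from [15, Theorem 1.1], by unfolding the circuit into a formula.

**Lemma 2.2 ([14, 15])** *Let a Boolean function have a circuit of size $T\ge2$ and depth $D$. Independently, leave each variable free with probability $\rho$, and otherwise set it to a uniform bit. For every integer $t\ge0$, the probability that the restricted function needs a decision tree of depth at least $t$ is at most $(\rho(C\ln T)^D)^t$, where $C$ is a constant.*

**Proposition 2.3** *Suppose that, with probability at least $\varepsilon>0$, a circuit outputs a feasible solution whose tuple on each level $i$ has rarity at least $\lambda_i$. Then there is a merging scheme with slack $O(\Lambda+\ln(1/\varepsilon))$.*

**Proof:** *Step 1: Boolean inputs.* Put a tuple $\omega$ of level $i$ into a set $G$ if its rarity is at least $\lambda_i$ and an independent coin of bias $1/4$ succeeds. The tuples belong to $G$ independently, with probabilities $p_\omega=e^{-\lambda_i}/4$. With probability at least $4^{-n}\varepsilon$, the output is a feasible solution inside $G$.

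We may draw two costs for each tuple in advance, one from its conditional law given $\omega\in G$ and one given $\omega\notin G$. Fix these costs and the random bits of the circuit so that the success probability, now over $G$ alone, is still at least $4^{-n}\varepsilon$. Each test becomes a constant or a literal in the indicators of $G$. Write $\operatorname{out}(G)$ for the set of $n$ tuples named by the circuit.

Let $K$ be an independent, uniformly random set of tuples. Let $f_K(G)$ be the indicator of $\operatorname{out}(G)\subseteq G\cap K$. For each $K$, this function has a circuit of size $T^{O(1)}$ and depth $D+O(1)$. Replace each AND or OR gate in it by a chain of binary gates. There are $T^{O(1)}$ resulting gates, and each computes a function that still has a circuit of size $T^{O(1)}$ and depth $D+O(1)$.

*Step 2: the families.* For each gate $g$, expand the function $Y\mapsto g(G\cup Y)$, for $Y$ disjoint from $G$, as a real multilinear polynomial in the indicators of $Y$. Identify monomials with sets of tuples. Let $\mathcal M$ be the family of nonempty monomials that occur at some gate. Let $\mathcal P$ consist of the partial solutions in $\mathcal M$, and $\mathcal A_0$ of the feasible solutions in $\mathcal M$.

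Take $P\in\mathcal P$ with $|P|\ge2$, and consider the first gate at which it occurs. This gate is neither an input nor a negation, so it equals $gg'$ or $g+g'-gg'$ for earlier gates $g,g'$. Hence $P$ is the union of a monomial of $g$ and a monomial of $g'$. Neither equals $P$, so both are nonempty. This proves (a) for all $G$ and $K$.

*Step 3: $\mathcal A_0$ is large on average.* Let $M$ be feasible, and suppose that $G\cap M=\emptyset$ and $\operatorname{out}(G\cup M)=M$. The coefficient of $M$ at the gate $f_K$ is

$$\sum_{Y\subseteq M}(-1)^{|M\setminus Y|}\;\mathbf 1[\operatorname{out}(G\cup Y)\subseteq G\cup Y]\prod_{\omega\in\operatorname{out}(G\cup Y)}\mathbf 1[\omega\in K].$$

This is a multilinear polynomial of degree $n$ in the indicators of $K$. It is nonzero, since only $Y=M$ contributes the product over $M$. However the indicators outside $M$ are fixed, that product keeps its coefficient. So the value is nonzero with probability at least $2^{-n}$. Since $(1-p_\omega)/p_\omega\ge3e^{\lambda_i}$, we obtain

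$$E|\mathcal A_0|\ge2^{-n}\sum_M\Pr[M\subseteq G,\ \operatorname{out}(G)=M]\prod_{\omega\in M}\frac{1-p_\omega}{p_\omega}\ge4^{-n}\varepsilon\,e^{\lambda([n])}.\tag{1}$$

*Step 4: $\mathcal M$ is small.* Choose $\rho\le1/20$ so that Lemma 2.2 gives the bound $20^{-t}$ at every gate. We can do so with $n\ln(1/\rho)=O(\Lambda)$.

Generate $G$ in two stages. First declare each tuple live with probability $2p_\omega/(1-\rho)$, and set the other variables to 0. Then apply the restriction of Lemma 2.2 to the live variables. Let $G$ be the set of variables equal to 1, and $W$ the set of free ones. Then $G$ has the correct law. Given $G$, the tuples outside $G$ belong to $W$ independently, with probabilities

$$q_\omega=\frac{2\rho p_\omega}{(1-\rho)(1-p_\omega)},\qquad \frac\rho2e^{-\lambda_i}\le q_\omega\le e^{-\lambda_i}.$$

Put $q(P)=\prod_{\omega\in P}q_\omega$, and let $U$ count the members of $\mathcal M$ contained in $W$. These members are monomials of the restricted gates. A decision tree of depth $h$ has at most $3^h$ monomials, by induction from $f=f_0-yf_0+yf_1$. At each gate, $E\,9^h\le\sum_t(9/20)^t<2$. Therefore $EU^2\le T_1$ for some $T_1=T^{O(1)}$.

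*Step 5: choosing $G$ and $K$.* Define

$$V=E[U^2\mid G,K]=\sum_{P,P'\in\mathcal M}q(P\cup P'),\qquad Z=\sum_{M\in\mathcal A_0}q(M).$$

Then

$$Z\le\sum_{P\in\mathcal M}q(P)=E[U\mid G,K]\le\sqrt V.\tag{2}$$

By (1), $EZ\ge\beta:=\varepsilon(\rho/8)^n$. For $v=(2T_1/\beta)^2$ we have $E[Z;\,V>v]\le EV/\sqrt v\le\beta/2$. So we can fix $G$ and $K$ with $Z\ge\beta/2$ and $V\le v$.

By (2), at most $\sqrt v\,(2/\rho)^ne^{\lambda(S)}$ members of $\mathcal P$ occupy $S$. This gives (b).

The number $q(M)$ is the same for all feasible $M$. Hence the average of $1/q(M\cap M')$ over pairs from $\mathcal A_0$ is at most $V/Z^2\le4v/\beta^2$. Let $\mathcal A$ consist of those $M\in\mathcal A_0$ whose average over $M'\in\mathcal A_0$ is at most $8v/\beta^2$. It contains at least half of $\mathcal A_0$.

If $P\subseteq M\in\mathcal A$, then every $M'\supseteq P$ has $1/q(M\cap M')\ge1/q(P)$. So at most a fraction $16v\beta^{-2}q(P)$ of $\mathcal A$ contains $P$. This gives (c). Finally, $\ln v$, $\ln(1/\beta)$ and $n\ln n$ are all $O(\Lambda+\ln(1/\varepsilon))$. □

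We study schemes through entropy, with natural logarithms. Call a subfamily of $\mathcal A$ *large* if it contains at least a fraction $e^{-s}$ of $\mathcal A$. Let $X$ be uniform on a large subfamily, and let $X_S$ be its part on the levels $S$. We write $H(S)$ for the entropy of $X_S$, and similarly $H(R\mid S)$ for conditional entropy and $I(S;S'\mid B)$ for conditional mutual information. Put

$$\Delta(S)=H(S)-\lambda(S)+2s.$$

Call $S$ *listed* if $X_S$ always belongs to $\mathcal P$. Conditions (c) and (b) give

$$\Delta(S)\ge0\ \text{ for all }S,\qquad\Delta(S)\le3s\ \text{ for listed }S.\tag{3}$$

The definition of mutual information gives

$$\Delta(S\cup S')+\Delta(S\cap S')+I(S;S'\mid S\cap S')=\Delta(S)+\Delta(S').\tag{4}$$

The three terms on the left are nonnegative, so each is at most the right side.

## 3 Attainable Costs of Exponentially and Uniformly Distributed Random MAPs

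A partial solution can be finished cheaply only if there is some freedom in the elements that it uses. A feasible solution has no such freedom, since it uses all of them. We introduce a measure of this freedom, and show that it stays small along some branch of the merging scheme.

An *item* is a pair $(j,a)$ with $2\le j\le d$ and $a\in[n]$. Its *owner* is the level whose tuple in $X$ has $j$-th coordinate $a$. For a set $O$ of levels and an item $v$, let $\ell_O(v)$ be the owner of $v$ if that owner lies in $O$, and the symbol $*$ otherwise. These labels carry the same information as $X_O$, and exactly $m|O|$ of them differ from $*$.

Fix an order of the items. For disjoint sets $O$ and $B$, let the history $\mathcal H_v$ consist of $X_B$ and the labels $\ell_O(u)$ for $u<v$. With $\psi(x)=x\ln(1/x)$ and $\psi(0)=0$, define

$$\Psi(O\mid B)=\sum_vE\,\psi\big(\Pr[\ell_O(v)\ne*\mid\mathcal H_v]\big)\ \ge0.$$

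Revealing a matching in stages is a standard device [16]. Part (iii) of the next lemma was suggested by the inequality of Kane and Tao [17] for disjoint unions.

**Lemma 3.1** *Let $O$ and $B$ be disjoint, and let $O=O_1\cup O_2$ be a partition. Then:*

*(i) $\Psi(O_1\mid B\cup O_2)\le\Psi(O\mid B)$;*

*(ii) $\Psi(O\mid B')\le\Psi(O\mid B)+I(O;B\mid B')$ for $B'\subseteq B$;*

*(iii) $\Psi(O_1\mid B)+\Psi(O_2\mid B)\le1.1\,\Psi(O\mid B)+C_1I(O_1;O_2\mid B)$, where $C_1$ is a constant;*

*(iv) $\Psi(O_1\mid B)+H(O_2\mid O_1\cup B)\le1.1\,\Psi(O\mid B)+m|O_2|(\ln|O_2|+4)$ if $O_2\neq\emptyset$.*

**Proof:** Let a label have law $\nu$, and let $x$ be the probability that it differs from $*$. Both $\psi(x)$ and

$$H(\nu)-\psi(x)=\psi(1-x)+xH(\nu\mid\text{not }*)$$

are concave functions of $\nu$. Jensen's inequality therefore gives the following fact.

(J) Extra conditioning lowers $E\psi(x)$ by a nonnegative amount, which is at most the fall in the conditional entropy of the label.

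For (i), condition also on $X_{O_2}$. An item owned by $O_2$ then contributes zero, both for $O$ and for $O_1$. Any other item is owned by $O$ exactly when it is owned by $O_1$. For (ii), sum (J) over the items and use the chain rule.

Now let $a$ and $b$ be the probabilities, given $\mathcal H_v$, that $v$ is owned by $O_1$ and by $O_2$. Put $x=a+b$; all three depend on $v$. Define

$$\gamma_i=H(O_i\mid B)-\sum_vH(\ell_{O_i}(v)\mid\mathcal H_v)\ge0.$$

By (J),

$$\Psi(O_1\mid B)\le\gamma_1+\sum_vE\psi(a),\qquad\Psi(O_2\mid B)\le\gamma_2+\sum_vE\psi(b).\tag{5}$$

For (iii), put $\iota=\psi(1-a)+\psi(1-b)-\psi(1-x)$. The chain rule gives

$$I(O_1;O_2\mid B)=\gamma_1+\gamma_2+\sum_vE\iota.$$

Since $\psi''(u)=-1/u$,

$$\psi(a)+\psi(b)-\psi(x)=\int_0^a\!\!\int_0^b\frac{dw\,du}{u+w},\qquad\iota=\int_0^a\!\!\int_0^b\frac{dw\,du}{1-x+u+w}.$$

Let $\theta=e^{-10}/10$. The region $u+w\le\theta(1-x)$ contributes at most $\min\{x,\theta(1-x)\}$ to the first integral. This is at most $\psi(x)/10$: use $\psi(x)\ge10x$ if $x\le e^{-10}$, and $\psi(x)\ge x(1-x)$ otherwise. Outside this region, the first integrand is at most $C_1=1+1/\theta$ times the second. Thus $\psi(a)+\psi(b)\le1.1\psi(x)+C_1\iota$, and (iii) follows from (5).

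For (iv), note that the entropy of a coin of bias $y$ is at most $y\ln(e/y)$. With the chain rule, this gives

$$\gamma_1+H(O_2\mid O_1\cup B)=\sum_vH(\ell_{O_2}(v)\mid\ell_{O_1}(v),\mathcal H_v)\le\sum_vE\Big[b\ln|O_2|+b\ln\frac{e(1-a)}b\Big].$$

We have $\psi(a)\le\psi(x)+b\ln x+b$, because $a\ln(x/a)\le b$. Also $x(1-a)=x(1-x)+xb\le\psi(x)+b$. For $b>0$, the inequality $\ln y\le y/10+\ln10-1$ now yields

$$\psi(a)+b\ln\frac{e(1-a)}b\le\psi(x)+2b+b\ln\frac{\psi(x)+b}b\le1.1\psi(x)+4b.$$

The outer inequality is trivial for $b=0$. Sum over $v$, and use (5) and $\sum_vEb=m|O_2|$. □

**Proposition 3.2** *Let $1\le r\le n$, and let $\lambda_i=m\ln r$ for all $i$. If a merging scheme has slack $s$, then $m\lfloor r/300\rfloor=O(s)$.*

**Proof:** Put $t=\lfloor r/300\rfloor$ and assume $t\ge1$. Note that $\ln r\ge\ln(2t)+5$.

A *state* consists of a large subfamily, a listed set $S$, and a partition $S=O\cup B$ with $|O|>t$. Its *potential* is

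$$\Phi=\Psi(O\mid B)+\kappa\Delta(B)\ge0,$$

where the constant $\kappa\ge1$ is chosen below. We start with all of $\mathcal A$, with $S=O=[n]$ and $B=\emptyset$. Here $\Psi=0$ and $\Phi=2\kappa s$. We describe one round, which either stops or produces a new state.

*Step 1: fixing a union.* For each solution $M$ in the subfamily, choose a minimal $S'\subseteq S$ with $M_{S'}\in\mathcal P$ and $|O\setminus S'|<t$. Then $|S'|\ge2$. By (a), we can write $S'=S_1\cup S_2$, where the $S_i$ are proper subsets with $M_{S_i}\in\mathcal P$. Minimality gives $|O\setminus S_i|\ge t$.

The pair $(S_1,S_2)$ divides the subfamily into at most $4^n$ classes. Compute the potential within each class. By concavity, its weighted average is at most $\Phi$. By (c), a class of relative size $w$ has potential at least $-\kappa\ln(1/w)$. Moreover $\sum w\ln(1/w)\le n\ln4\le s$, and the classes with $w\ge4^{-n}/11$ have total weight at least $10/11$. So one of these classes has potential

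$$\Phi'\le1.1(\Phi+\kappa s).\tag{6}$$

Pass to this class. Step 4 shows that there are fewer than $2\log_2n$ rounds. Since $(11\cdot4^n)^{2\log_2n}\le e^{8n\ln n}\le e^s$, the subfamily remains large. The sets $S,S',S_1,S_2$ are now listed. All quantities in the rest of the round refer to this class.

*Step 2: removing a few levels.* Let $S''$ be one of $S',S_1,S_2$, and suppose that $R=O\setminus S''$ has at most $2t$ elements. Since $S\setminus R=S''\cup B$, relations (3) and (4) give

$$H(R\mid S\setminus R)=\lambda(R)+\Delta(S)-\Delta(S''\cup B)\ge m|R|\ln r-3s-\Delta(B).$$

Lemma 3.1(iv) then gives

$$\Psi(O\cap S''\mid B)+m|R|\le1.1\,\Psi(O\mid B)+3s+\Delta(B),\tag{7}$$

which also holds when $R$ is empty. If $|O\setminus S_i|\le2t$ for some $i$, we stop. In that case (7) shows that

$$mt\le1.1\,\Phi'+3s.\tag{8}$$

*Step 3: splitting.* Otherwise put

$$O_1=(O\cap S')\setminus S_2,\qquad O_2=(O\cap S')\setminus S_1,\qquad Z=S_1\cap S_2,\qquad B^*=B\cup Z,$$

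and $B_i=S_i\setminus O_i=S_i\cap B^*$. The sets $O_1,O_2$ are disjoint, and each has more than $t$ elements. So both partitions $S_i=O_i\cup B_i$ define states. Let their potentials be $\Phi_1$ and $\Phi_2$.

By (3) and (4), $\Delta(Z)\le6s$ and $\Delta(B^*)\le\Delta(B)+6s$. Apply (4) to the pair $S_1\cup B,\ S_2\cup B$, and to each pair $S_i,\ B^*$. This gives

$$I(O_1;O_2\mid B^*)\le2\Delta(B)+6s,\qquad I(O_i;B^*\mid B_i)\le\Delta(B)+9s.$$

Now use parts (ii), (iii) and (i) of Lemma 3.1, followed by (7) with $S''=S'$:

$$
\begin{aligned}
\Psi(O_1\mid B_1)+\Psi(O_2\mid B_2)&\le1.1\,\Psi(O_1\cup O_2\mid B^*)+C'(s+\Delta(B))\\
&\le1.1\,\Psi(O\cap S'\mid B)+C'(s+\Delta(B))\\
&\le1.21\,\Psi(O\mid B)+C_2(s+\Delta(B)).
\end{aligned}
$$

The constants $C'$ and $C_2\ge1$ do not depend on $\kappa$.

Next, $B_1\cap B_2=Z$ and $B_1\cup B_2=B^*\cap S'$. Since $B_i\subseteq S_i$, relation (4) gives

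$$\Delta(B_1)+\Delta(B_2)\le\Delta(B^*\cap S')+\big[\Delta(Z)+I(S_1;S_2\mid Z)\big]\le(\Delta(B)+9s)+6s.$$

Take $\kappa=5C_2$. The last two displays and (6) imply

$$\Phi_1+\Phi_2\le1.21\,\Phi'+O(s)\le\tfrac43\Phi+O(s).\tag{9}$$

*Step 4: choosing the next state.* In odd rounds move to the state with the smaller $|O_i|$. In even rounds move to the state with the smaller potential. Each odd move at least halves $|O|$, so the process stops in fewer than $2\log_2n$ rounds.

By (9), an odd move followed by an even move takes the potential from $\Phi$ to at most $\frac89\Phi+O(s)$. Hence the potential is $O(s)$ throughout. When the process stops, (6) and (8) give $mt=O(s)$. □

For the upper bound we use the threshold theorem of [6, Theorem 1.1] in the following form. Suppose that a random set of size $h\ge2$ contains each fixed set $P$ with probability at most $q^{|P|}$. Keep each point of the ground set independently with probability $\min\{1,C_0q\ln h\}$, where $C_0$ is a constant. Then, with probability at least $1/2$, the points kept include a possible value of the random set.

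The circuit below keeps only a few candidates on each level, like the reduced index tree of [1].

**Proposition 3.3** *Let $d\ge\ln n$ and $2\le k\le n$, and put $p=C_3d^2(e/k)^m$ for a suitable constant $C_3$. There is a circuit of depth $O(1)$ and size $N^{O(1)}e^{O(dk)}$ that, with probability at least $1-2^{-m}$, outputs a feasible solution all of whose tuples satisfy $F(c_\omega)\le p$.*

**Proof:** We may assume $p<1$. Call a tuple *cheap* if $F(c_\omega)\le p$. Split $[n]$ into intervals of lengths $h\in[k,2k)$. Each interval $J$ defines a block $J^d$, and solutions of the blocks combine into a feasible solution.

A uniform solution of a block contains $j$ given tuples with probability at most $((h-j)!/h!)^m\le(e/k)^{mj}$. For large $C_3$, the cheap tuples stochastically dominate the union of $d+\lceil\log_2n\rceil$ independent samples of the density in the threshold theorem. So, except with probability $2^{-d}$, every block has a solution made of cheap tuples.

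Divide each level of each block into $\alpha$ groups, as evenly as possible. The probability that some group contains two cheap tuples is at most $np^2(2k)^{2m}/\alpha$. This is at most $2^{-d}$ for some $\alpha=e^{O(d)}$.

For each group, OR gates compute whether it has a cheap tuple, and the binary digits of that tuple. In each block, test in parallel all the at most $\alpha^{2k}$ ways to choose one group per level. Output the first choice whose groups all have cheap tuples, pairwise different in every coordinate. These operations have bounded depth and the stated size. □

**Proof of Theorem 1.1:** (a) Put $r=\min\{n,C\Lambda/d\}$. Both distributions satisfy $F(x)\le x$ for $x\ge0$. Hence every tuple in a solution of cost at most $r^{-m}$ has rarity at least $m\ln r$.

If $r=n$, such a solution exists with probability at most $(n!/n^n)^m\le2^{-m}$.

If $r<n$, suppose that the success probability exceeds $2^{-m}$. Since $\Lambda\ge d\ln2$, Proposition 2.3 gives a scheme with slack $O(\Lambda)$. Proposition 3.2 then gives $mr=O(\Lambda)$, with a constant independent of $C$. This is false when $C$ is large.

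(b) Take $k=\min\{n,\lfloor c_1(\ln T)/d\rfloor\}$, with $c_1$ a small constant. For large $C$ we have $k\ge2$, and the circuit of Proposition 3.3 has size at most $T$. If $p\le1/2$, its solution costs at most $2np$. This is at most $(O(1)/k)^m$, because $n\le e^d$.

If $p>1/2$, then $k=O(1)$ and we output a fixed solution. By Markov's inequality, with probability at least $1-2^{-m}$ it costs at most $2^mn\le(O(1)/k)^m$. □

## 4 Attainable Costs of Normally Distributed Random MAPs

For normal costs we need the exact term $m\ln k!$, and we must allow the rarity to vary between levels. The following argument provides both, at the price of a factor $\ln n$ in the error.

**Proposition 4.1** *If a merging scheme has slack $s$, then for each $k\in[n]$ there is a set $R$ of $k$ levels with $\lambda(R)\le m\ln k!+O(s\ln n)$.*

**Proof:** Let $P\in\mathcal P$, let $\emptyset\ne Q\subseteq P$, and let $0\le j\le|Q|$. We claim that some collection of at most $1+\log_2|Q|$ members of $\mathcal P$, all inside $P$, covers exactly $j$ tuples of $Q$.

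We use induction on $|P|$. The cases $j=0$ and $j=|Q|$ are immediate. Otherwise write $P=P_1\cup P_2$ as in (a), with $|Q\cap P_1|\ge|Q|/2$. If $j\le|Q\cap P_1|$, apply induction to $P_1$ and $Q\cap P_1$. If not, take $P_1$, and apply induction to $P_2$ and $Q\setminus P_1$ to cover $j-|Q\cap P_1|$ further tuples. Since $|Q\setminus P_1|\le|Q|/2$, the claim follows.

Apply the claim to every $M\in\mathcal A$, with $P=Q=M$ and $j=n-k$. There are at most $2^{n(1+\log_2n)}\le e^s$ possibilities for the sets of levels that the chosen members occupy. So these sets are constant, and hence listed, on a large subfamily.

Let $S$ be their union and $R=[n]\setminus S$. By (3) and (4), $\Delta(S)=O(s\ln n)$. A partial solution on $S$ has exactly $(k!)^m$ completions. Therefore

$$0\le\Delta([n])=\Delta(S)+H(R\mid S)-\lambda(R)\le O(s\ln n)+m\ln k!-\lambda(R).\qquad\square$$

**Proof of Theorem 1.2:** All $N$ rarities are below $3\Lambda$, except with probability $Ne^{-3\Lambda}\le e^{-2\Lambda}$. For a feasible output, record the integer part $\lambda_i$ of the rarity on each level $i$. There are at most $(3\Lambda+1)^n\le e^{C\Lambda}$ such vectors, for a constant $C$. Those of probability below $e^{-(C+2)\Lambda}$ have total probability at most $e^{-2\Lambda}$.

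For each remaining vector, Propositions 2.3 and 4.1 apply with $s=O(\Lambda)$. So its $k$ smallest coordinates have sum at most $m\ln k!+O(\Lambda\ln n)$, for every $k$. Rounding changes these sums by at most $n$. The total failure probability is at most $2e^{-2\Lambda}\le1/T$. □

**Proof of Theorem 1.3:** Put $\eta=\ln(m\ln n)$ and $\mu=(\ln n!)/n$. The assumptions imply that

$$\frac{n\eta}{\sqrt{m\ln n}}+\sqrt{m\ln n}+\sqrt n=o(\Gamma).\tag{10}$$

We use standard normal estimates (see [18]). A cost with rarity $\xi$ is at least $-\sqrt{2\xi}$, and it equals $-\sqrt{2\xi}+O((\ln\xi)/\sqrt\xi)$ for large $\xi$. The minimum of $J$ independent costs has bounded variance, and for large $J$ its mean is $-\sqrt{2\ln J}+O((\ln\ln J)/\sqrt{\ln J})$.

(a) The greedy cost is a sum of independent minima, with $J=i^m$ for $i\in[n]$. Its mean is $z_g+O(n\eta/\sqrt{m\ln n})$ and its variance is $O(n)$. Apply (10) and Chebyshev's inequality.

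(b) A sum of $n$ independent rarities exceeds $x\ge n$ with probability at most $(ex/n)^ne^{-x}$. A union bound shows that, with probability tending to one, every feasible solution satisfies

$$\xi_1+\dots+\xi_n\le m\ln n!+2n\eta.\tag{11}$$

By concavity of the square root and (10), the optimum is then at least $-n\sqrt{2m\mu}-o(\Gamma)$.

Proposition 3.3, with $k=n$, finds a solution whose rarities are all at least $m(\ln n-1)-O(\eta)$. Since $\mu=\ln n-1+O((\ln n)/n)$, its cost is at most $-n\sqrt{2m\mu}+o(\Gamma)$.

It remains to compare this value with $z_g$. The numbers $\ln i-\mu$, for $i\in[n]$, have mean zero, mean square $1+o(1)$ and bounded mean absolute cube. The expansion $\sqrt{1+x}=1+x/2-x^2/8+O(|x|^3)$ holds for all $x\ge-1$. Hence

$$\sum_{i=1}^n\sqrt{\ln i}=n\sqrt\mu-(1+o(1))\frac n{8\mu^{3/2}},$$

which says that $-n\sqrt{2m\mu}=z_g-(1+o(1))\Gamma$.

(c) Consider a feasible output. We may assume (11) and the conclusion of Theorem 1.2, whose error term is now some $\sigma=o(mn)$. Fix $\delta\in(0,1)$, and put

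$$y=m\ln n,\qquad y_i=m\ln\max\{i,\delta n\},\qquad\chi(x)=\sqrt{2x}-\frac x{\sqrt{2y}}.$$

The function $\chi$ is concave, and it increases on $[0,y]$. So the numbers $\chi'(y_i)$ are nonnegative and nonincreasing. Every partial sum of $\xi_i-y_i$ is at most $\sigma$. Summation by parts gives

$$\sum_i\big(\chi(\xi_i)-\chi(y_i)\big)\le\sum_i\chi'(y_i)(\xi_i-y_i)\le\chi'(y_1)\,\sigma=o(\Gamma),$$

because $\chi'(y_1)=O(m^{-1/2}(\ln n)^{-3/2})$ for fixed $\delta$.

For $0\le x\le y$ we have $\chi(y)-\chi(x)=(\sqrt y-\sqrt x)^2/\sqrt{2y}\le(y-x)^2y^{-3/2}$. Therefore

$$\sum_i\big(\chi(y_i)-\chi(m\ln i)\big)\le\frac{\sqrt m}{(\ln n)^{3/2}}\sum_{i\le\delta n}\Big(\ln\frac ni\Big)^2\le8\,\Gamma\int_0^\delta(\ln u)^2\,du.$$

Add the last two bounds, and restore the linear part of $\chi$ using (11) and (10). The cost of the output is then at least

$$-\sum_i\sqrt{2\xi_i}\ \ge\ z_g-o(\Gamma)-8\,\Gamma\int_0^\delta(\ln u)^2\,du.$$

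Letting $\delta\to0$ completes the proof. □

## 5 Conclusion

In high dimension, the optimum of a random MAP is far from the cost that a small-depth circuit of polynomial size can reach. For exponential and uniform costs with $d\ge n$, searching small blocks gives the best tradeoff between size and cost at bounded depth, up to a constant in the base. For normal costs, in the range of Theorem 1.3, the greedy value is the barrier. The circuits may depend arbitrarily on $n$, $d$ and $F$, so knowledge of the limiting optimum does not help them to pass these bounds.

Three questions remain. First, the lower bounds restrict the depth, and they do not apply to all polynomial-time algorithms. Second, they give nothing new when $d$ is fixed, so they do not settle the question of [7] in that case. Third, we have not determined the best constants in Theorem 1.1.
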